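# The Price of Monotonicity in Bi-Clustering: A Low-Degree Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the convex framework for biclustering of Lim, Chen and Xu (2015) can be improved while keeping its tolerance of entries that are less noisy than expected. We study a random sign pattern in an $n_1\times n$ matrix, $n_1\le n$, with row clusters of expected size $K$ and column clusters that are no larger. Labels are Bernoulli with rates $q<p\le 2q$, and $I=(p-q)^2/q$.

When $IK$ is polynomially small, we construct a monotone adversary under which polynomials of degree $n^{\Omega(1)}$ do asymptotically no better than ignoring the data. For $p=2q$ the adversary only raises some rates before the labels are drawn, as the original model permits. The exponent is tight: with at least $\log n$ row clusters, the convex program finds all but a vanishing fraction of the entries once $IK\to\infty$.

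For square matrices with clusters of size $n^\beta$ on both sides, $0<\beta<1/2$, this gives a polynomial range of $I$ with an unusual property. The problem is solvable in polynomial time under uniform noise, but becomes hard for low-degree polynomials when noise is *removed*, although it remains statistically solvable.

## 1. Introduction

In biclustering, we observe a noisy label for each entry of a matrix and try to recover its hidden block structure. Lim et al. (2015) proposed a nuclear-norm relaxation of maximum likelihood for this task. Their model lets the label distribution vary from entry to entry, and their Theorem 4 shows that the guarantee survives when some distributions are better separated than assumed. This property is called monotonicity.

For small clusters, the known guarantees for the relaxation are weaker than those of a very simple method. Consider an $n\times n$ matrix whose $K\times K$ blocks have random signs, and let $I$ be the signal-to-noise ratio of one entry. Lim et al. (2015) require $I\gtrsim n\log n/K^2$, and the rate conjectured for the relaxation is about $1/K$ (Xu et al., 2014). Comparing rows two at a time already finds the clusters at $I\approx n^{-1/2}$, which is far smaller when $K\ll\sqrt n$. One might hope to close this gap with a tighter relaxation.

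Our main contribution is a lower bound, against low-degree polynomials, showing that monotonicity itself is the obstacle. We remove noise in a way that cancels the correlations among the labels of a block that share a row or a column. The remaining correlations cannot be used by low-degree polynomials until $I$ reaches about $1/K$. This holds even if the estimator is told the sign pattern and only has to place the rows and columns in it.

We give two constructions, both for two labels. The first is tight for sparse labels and lies inside the model of Lim et al. (2015). The second also covers dense labels, and uses an adversary that sees the noise. Low-degree bounds are evidence of computational hardness. They are not lower bounds against all polynomial-time algorithms.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the results and Section 5 describes the hard instances. All proofs are in the supplementary material at the end.

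## 2. Related Work

Xu et al. (2014) analyzed random sign patterns with uniform erasures and flips. They obtained exact recovery by nuclear-norm regularization at rate $\log n/K$, conditional on a conjecture about singular vectors. They also pointed out that the nearest-neighbor method of Barman & Dabeer (2012) does better when $K\ll\sqrt n$.

Low-degree bounds for biclustering with i.i.d. Gaussian noise are due to Luo & Gao (2024) and Even et al. (2025), building on Schramm & Wein (2022). The work of Even et al. is closest to ours. In the square case it gives the threshold $\min\{1/K,n^{-1/2}\}$, up to logarithms. Our bound extends to $1/K$ for all $K$, and so reaches into a region where the uniform model is easy.

Monotone adversaries for block models were studied by Feige & Kilian (2001). Moitra et al. (2016) showed that they shift the information-theoretic threshold for two communities by a constant factor. Brennan & Bresler (2020) showed, under a variant of the planted clique conjecture, that they move the detection threshold for a dense subgraph up to its conjectured recovery threshold. In learning theory, Diakonikolas & Kane (2022) proved statistical-query hardness for halfspaces with Massart noise, although uniform label noise is tractable. We know of no earlier polynomial computational separation of this kind for recovery in a block model.

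Several of our tools are borrowed. Hiding a planted structure by adjusting the noise is the idea of quiet planting (Bandeira et al., 2021). Our first construction adapts the one-dependent measure of Shearer (1985), and its positivity proof is a standard polymer induction (see Scott & Sokal, 2005). The second matches moments by Gauss–Hermite quadrature, as in Diakonikolas et al. (2017). Our upper bounds use standard arguments, in the manner of Guédon & Vershynin (2016) and Gao et al. (2016). General forms of the low-degree conjecture have counterexamples (Mao, 2026), and none of our theorems assumes it.

## 3. Problem Setup

Each row $i\le n_1$ has a cluster $\sigma_i\in[r_1]$, and each column $j\le n_2$ has a cluster $\tau_j\in[r_2]$. Each block $(k,l)$ has a sign $B_{kl}\in\{\pm1\}$. All these variables are independent and uniform. The target is the matrix $Y^*_{ij}=B_{\sigma_i\tau_j}$. The expected cluster sizes are $K=n_1/r_1$ and $L=n_2/r_2$.

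We observe labels $\Lambda_{ij}\in\{0,1\}$. Given rates $p$ and $q$, put $d=p-q$, $m=(p+q)/2$ and $I=d^2/q$. Throughout we assume
$$n_1\le n_2=n,\quad 1\le L\le K,\quad 0<q<p\le 2q,\quad p+q\le1,\quad I\ge 1/n .$$
Then $I$ is within a constant factor of the divergences in Theorem 3 of Lim et al. (2015). The letters $c$ and $C$ denote small and large positive universal constants, and $n$ exceeds a universal constant.

We distinguish three kinds of instance, each more general than the previous one.

- **Uniform.** Given $(\sigma,\tau,B)$, the labels are independent, with rate $p$ where $Y^*_{ij}=1$ and rate $q$ where $Y^*_{ij}=-1$.
- **Heterogeneous.** Rates $X_{ij}$ are chosen first, possibly at random, with $X_{ij}\ge p$ where $Y^*_{ij}=1$ and $X_{ij}\le q$ elsewhere. The labels are then drawn independently. This is the two-label setting of Theorem 4 of Lim et al. (2015).
- **Monotone.** The labels can be coupled with uniform labels $\Lambda^0$ so that $Y^*_{ij}(\Lambda_{ij}-\Lambda^0_{ij})\ge0$ for all $i,j$.

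**Definition.** An instance is *$(D,\eta)$-hard* if every polynomial $f$ of degree at most $D$ in $\Lambda$, with coefficients that may depend on $B$, satisfies
$$\mathbb E(f-Y^*_{ij})^2\ge1-\frac1{r_1r_2}-\eta,\qquad 
\mathbb E\big(f-\mathbf 1\{\sigma_i=\sigma_{i'}\}\big)^2\ge\frac1{r_1}-\frac{1+\eta}{r_1^2}$$
for all $j$ and all $i\ne i'$.

At $\eta=0$, the right-hand sides are the optimal risks of estimators that never look at $\Lambda$.

## 4. Main Results

Our first theorem needs only one extra label distribution, which is more informative than the nominal one.

**Theorem 1.** *Let $D\ge1$. Suppose that $D^3IK\le c$ and $d(K+D\log n)\le c$. Then there is a heterogeneous instance, with rates in $\{q,\,p,\,p+\frac14\}$, that is $(D,CD^3IK)$-hard.*

If $p=2q$, then $d=I$. When also $K\ge\log n$, the theorem shows that polynomials of degree $o((IK)^{-1/3})$ have vanishing advantage.

When $d$ is much smaller than $q$, as with dense and very noisy labels, the second condition is restrictive. An adversary that sees the noise does not need it.

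**Theorem 2.** *Let $D\ge1$. If $(D\log n)^5IK\le c$, then there is a monotone instance that is $(D,CD^5IK)$-hard.*

### 4.1. Tightness

Let $W_{ij}=\Lambda_{ij}-m$. With these weights, the program of Lim et al. (2015) is
$$\max_Y\ \langle W,Y\rangle-\lambda\|Y\|_*\quad\text{s.t. } -1\le Y_{ij}\le1. \tag{1}$$

**Proposition 3.** *Suppose that $r_1\ge\log n$ and $IK\ge1$, and let $\lambda=C\sqrt{qn}$. On every monotone instance, with probability $1-O(1/n)$, every solution $\hat Y$ of (1) satisfies*
$$\frac1{n_1n_2}\sum_{i,j}|\hat Y_{ij}-Y^*_{ij}|=O\big((IK)^{-1/2}\big).$$

So for estimating $Y^*$ with vanishing error, program (1) succeeds above $I=1/K$, and polynomials of polylogarithmic degree fail a polylogarithmic factor below it. The location $1/K$ does not depend on $L\le K$. Lim et al. observed that their program does not need clusters among the columns. Theorem 2 gives a converse: low-degree estimators that tolerate monotone changes gain at most polylogarithmic factors from such clusters.

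### 4.2. The Price of Monotonicity

The hard instances can still determine $Y^*$, and their uniform counterparts can be easy.

**Proposition 4.** *Suppose that $\min\{L,r_1\}\ge C\log n$ and $I\ge C\big(\frac1{KL}+\frac1{n_1}\big)\log n$. Each of the following holds with probability $1-O(1/n)$.*

*(a) On every monotone instance, $Y^*$ uniquely maximizes $\langle W,Y\rangle$ among sign matrices with at most $r_1$ distinct rows and $r_2$ distinct columns.*

*(b) If also $I^2n_1\ge C\log n$, a polynomial-time algorithm recovers $Y^*$ exactly on the uniform instance.*

**Corollary 5.** *Fix $\alpha,\beta\in(0,1)$. Let $n_1=n_2=n$, $K=L=n^{\beta+o(1)}$ and $I=n^{-\alpha+o(1)}$.*

1. *If $\alpha<\beta$, program (1) has vanishing average error on every monotone instance.*
2. *If $\alpha>\beta$ and $0<\delta<(\alpha-\beta)/5$, some monotone instance is $(\lfloor n^\delta\rfloor,o(1))$-hard. For $p=2q$ it can be taken heterogeneous.*
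3. *If $\beta<\alpha<\min\{2\beta,1/2\}$, then with high probability exhaustive search solves that instance exactly, and a polynomial-time algorithm solves the uniform instance exactly. On the uniform instance, a polynomial of constant degree also estimates $\mathbf 1\{\sigma_i=\sigma_{i'}\}$ with risk $o(1/r_1)$.*

For example, take $K=L=n^{1/4}$. Under uniform noise, polynomial time suffices down to $I\approx n^{-1/2}$. After noise is removed, low-degree polynomials need $I\approx n^{-1/4}$.

The corollary bears on convex methods even under uniform noise. Replace $\lambda\|Y\|_*$ in (1) by any penalty or constraints that do not depend on the data, and use any weight function with $w(1)\ge w(0)$. Every $Y$ in the box satisfies
$$\langle w(\Lambda)-w(\Lambda^0),\,Y^*-Y\rangle\ge0. \tag{2}$$
So if $Y^*$ is the unique solution for $\Lambda^0$, it is also the unique solution for $\Lambda$. Any efficient relaxation of this form that is exact on uniform instances for some $\alpha>\beta$ would therefore solve an instance that is hard for degree $n^{\Omega(1)}$.

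### 4.3. One-Sided Clusters

Without column clusters, the first construction hides the rows from every estimator.

**Proposition 6.** *Let each column be its own cluster, and fix any row partition whose clusters have size at most $1/(288d)$. There is a heterogeneous instance whose labels, averaged over $B$ and the rates, are i.i.d. Bernoulli$(p+d)$. This holds for every $n_2$.*

The sufficient condition in Theorem 2 of Lim et al. (2015) contains a factor $n_1/n_2$. It is therefore satisfied when $n_2\to\infty$ with the other parameters fixed. Proposition 6 gives the same law of $\Lambda$ for different row partitions, so that theorem cannot hold as stated for very wide matrices.

## 5. The Hard Instances

We view a set $S$ of entries as a bipartite graph on rows and columns. A *star* is a nonempty set contained in one row or one column. For an array $X$, write $X^S=\prod_{e\in S}X_e$.

Nearest neighbors succeed because two entries of a block that share a column are positively correlated through the sign of the block. We cancel this correlation, and its higher-order versions, on stars. We also keep vertex-disjoint sets of entries independent given the block's hidden variable, apart from a negligible event.

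### 5.1. Heterogeneous Rates

Let $g(k)=9^{-\lfloor k/2\rfloor}$.

**Lemma 7.** *In a finite graph of maximum degree at most $\Delta$, for every $0<t\le1/(24\Delta)$ there is a random $\xi\in\{0,1\}^{\mathrm{edges}}$ such that*
$$\mathbb E\,\xi^S=t^{|S|}\prod_v g(\deg_Sv)\quad\text{for every edge set }S.$$

Take $t=12d$ and $\Delta=1/(288d)$. If every cluster has size at most $\Delta$, draw $\xi$ from Lemma 7 in each block, independently across blocks and independently of $B$. Otherwise set $\xi=0$. The rates are
$$X_e=p+\xi_e/4\ \text{ if }Y^*_e=1,\qquad X_e=q\ \text{ if }Y^*_e=-1. \tag{3}$$
The improved entries repel each other along rows and columns. The function $g$ is chosen so that this repulsion exactly offsets the effect of the shared sign.

### 5.2. An Adversary That Sees the Noise

For Theorem 2 we write part of the label noise as a Gaussian perturbation of the rates. We then give this perturbation a small negative correlation along the rows and columns of each block. The resulting change to each rate is smaller than the signal, so it can be absorbed by moving the rate toward the truth. Finally, we randomize the strength of each block so that the moments on stars become Hermite polynomials of mean zero. Section C gives the details.

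# Supplementary Material

## A. A Criterion for Hardness

Let $A$ be a symmetric, nonzero random variable with finite support. Let $\mathbf A=(A_{kl})$ consist of independent copies of $A$, independent of $(\sigma,\tau)$, and set $B_{kl}=\operatorname{sign}A_{kl}$.

Suppose we are given numbers $M_y(S)$, for each value $y$ of $A$ and each set $S$ of at most $D$ entries, with $M_y(\emptyset)=1$ and the following properties.

- **(Q1)** $M_y(S\cup S')=M_y(S)M_y(S')$ when $S$ and $S'$ are vertex-disjoint.
- **(Q2)** $|M_y(S)|\le\theta^{|S|}$, where $d\le\theta\le1$.
- **(Q3)** $\mathbb E\,M_A(S)=0$ for every star $S$.

Put $M(S)=\prod_{k,l}M_{A_{kl}}(S_{kl})$, where $S_{kl}$ is the part of $S$ in block $(k,l)$.

**Lemma 8.** *Suppose that, given $(\sigma,\tau,\mathbf A,X)$, the labels are independent with rates $X_e\in[q/2,11/12]$. Suppose there is a constant $z\in[0,1]$ such that, for all $\mathbf A$ and all $|S|\le D$,*
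$$\mathbb E_{\sigma,\tau}\Big|\mathbb E\big[(X-z)^S\mid\sigma,\tau,\mathbf A\big]-M(S)\Big|\le n^{-6D}. \tag{4}$$
*If $D^3K\theta^2/q\le c$, then the instance is $(D,CD^3K\theta^2/q)$-hard.*

*Proof.* We treat both targets together. For $x=Y^*_{ij}$, the *roots* are row $i$ and column $j$, and we set $\omega=1$. For $x=\mathbf 1\{\sigma_i=\sigma_{i'}\}$, the roots are rows $i$ and $i'$, and we set $\omega=r_1^{-2}$.

**Step 1: reduction to cumulants.** This is the bound of Schramm & Wein (2022), whose proof we include. Condition on $\mathbf A$, and define $\kappa_S$ recursively by
$$\mathbb E[x(X-z)^S]=\sum_{R\subseteq S}\kappa_R\,\mathbb E(X-z)^{S\setminus R}. \tag{5}$$
We may take $f$ multilinear. Checking on the monomials $(X-z)^S$ gives
$$\mathbb E[xf(\Lambda)]=\mathbb E[xf(X)]=\sum_S\kappa_S\,\mathbb E\,\partial_Sf(X).$$
Let $v=q/24$, so that $X_e(1-X_e)\ge v$. Expanding $f(\Lambda)$ around $X$ gives
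$$\mathbb Ef(\Lambda)^2=\sum_S\mathbb E\Big[(\partial_Sf(X))^2\prod_{e\in S}X_e(1-X_e)\Big]\ge\sum_Sv^{|S|}\big(\mathbb E\,\partial_Sf(X)\big)^2.$$
Complete the square and then average over $\mathbf A$:
$$\mathbb E(f-x)^2\ge\mathbb Ex^2-\sum_{|S|\le D}v^{-|S|}\,\mathbb E_{\mathbf A}\kappa_S^2. \tag{6}$$
The term $S=\emptyset$ equals $1/(r_1r_2)$ for the first target and $1/r_1^2$ for the second. It remains to bound the other terms by $C\omega D^3K\theta^2/q$.

**Step 2: ideal moments.** For $|S|=s$, moment–cumulant inversion gives
$$\kappa_S=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{P\in\pi}\varphi(P). \tag{7}$$
Here $\pi$ ranges over partitions of $S\cup\{x\}$. The moment $\varphi(P)$ is the expectation, given $\mathbf A$, of the product of the members of $P$, where entry $e$ stands for $X_e-z$.

The absolute values of the coefficients in (7) sum to at most $(s+1)^s$. Indeed, they count partitions with an ordering of the parts that do not contain $x$.

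Define $\tilde\varphi$ and $\tilde\kappa_S$ by replacing each product $(X-z)^R$ with $M(R)$. All true and ideal moments lie in $[-1,1]$, so (4) gives $|\kappa_S-\tilde\kappa_S|\le(s+1)^{s+1}n^{-6D}$.

We have $\theta^2/q\ge I\ge1/n$ and $q\ge I$. Hence $D+1\le n$ and $v\ge n^{-2}$, and
$$\sum_{1\le|S|\le D}v^{-|S|}(\kappa_S-\tilde\kappa_S)^2\le Dn^{8D-12D}\le n^{-3}\le\omega K\theta^2/q. \tag{8}$$

**Step 3: every component contains a root.** Suppose $S=S_1\sqcup S_2$, where $S_2\ne\emptyset$ shares no vertex with $S_1$ or with the roots. By (Q1) and the independence of the cluster assignments, $\tilde\varphi$ factorizes across this split.

The recursion (5) is algebraically equivalent to (7), so it also holds for $\tilde\varphi$ and $\tilde\kappa$. By induction on $|S|$, its terms with $R\subsetneq S$ and $R\cap S_2\ne\emptyset$ vanish. The terms with $R\subseteq S_1$ already sum to the left-hand side. Thus $\tilde\kappa_S=0$.

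We may therefore assume that every component of $S$ contains a root. If $S$ has $a$ non-root rows and $b$ non-root columns, a spanning forest shows that $a+b\le s$.

**Step 4: cluster assignments must collide.** Fix $S\neq\emptyset$ and $\pi$. Take two copies of each part $P$. Give every copy its own vertices, namely the endpoints of its entries, together with the roots if $x\in P$. Assign clusters to all these vertices independently. Then $\prod_P\tilde\varphi(P)^2$ is the average, over these assignments, of a product of factors $M$ and two factors $x$.

Call the roots in the two copies that contain $x$ *anchors*. Fix the assignments and average over $\mathbf A$. Suppose that a non-anchor vertex is alone in its cluster, counting all copies. It is an endpoint of an entry in its copy, lying in some block $(k,l)$. The variable $A_{kl}$ then occurs in exactly one factor, which is $M_{A_{kl}}$ of a star. By (Q3), the average is zero. In all other cases its absolute value is at most $\theta^{2s}$, by (Q2).

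Order the vertices on each side, and call a vertex a *repeat* if its cluster has already occurred. An assignment with nonzero contribution has many repeats.

- For $x=Y^*_{ij}$, there are at least $2(a+1)$ row vertices, and at most two are alone in their clusters. So there are at least $a$ row repeats. Likewise there are at least $b$ column repeats.
- For $x=\mathbf 1\{\sigma_i=\sigma_{i'}\}$, the factors $x$ prevent the anchors from being alone. So there are at least $a+2$ row repeats and $b$ column repeats.

Each side has at most $2(s+2)\le6s$ vertices. With $r$ clusters, the probability of at least $k$ repeats is at most $2^{6s}(6s/r)^k$. The triangle inequality in $L^2$, applied to (7), now gives
$$\mathbb E_{\mathbf A}\tilde\kappa_S^2\le\omega\,(s+1)^{2s}\,2^{12s}\,\theta^{2s}\,(6s)^{a+b+2}\,r_1^{-a}r_2^{-b}.$$

**Step 5: summation.** The number of sets $S$ with given $s,a,b$ is at most
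$$\frac{n_1^an_2^b}{a!\,b!}\binom{(s+2)^2}{s}\le\frac{n_1^an_2^b}{a!\,b!}(25s)^s.$$
We also have $K^aL^b\le K^s$ and $\sum_{a,b}(6s)^{a+b}/(a!\,b!)\le\exp(12s)$. Therefore
$$\sum_{|S|=s}v^{-s}\,\mathbb E_{\mathbf A}\tilde\kappa_S^2\le\omega\,(Cs^3K\theta^2/q)^s.$$
The sum over $1\le s\le D$ is dominated by a geometric series. Together with (6) and (8), this proves the lemma. ∎

## B. The Heterogeneous Instance

**Proof of Lemma 7.** Let the graph be $(V,E)$, and let $\rho(S)$ be the prescribed moment. Define
$$P(S)=\sum_{R\subseteq E\setminus S}(-1)^{|R|}\rho(S\cup R).$$
By Möbius inversion, $\sum_{T\supseteq S}P(T)=\rho(S)$. Since $\rho(\emptyset)=1$, it suffices to show $P(S)\ge0$.

Fix $S$. For $R\subseteq E\setminus S$, put
$$\psi(R)=(-t)^{|R|}\prod_v\frac{g(\deg_Sv+\deg_Rv)}{g(\deg_Sv)}.$$
This weight is multiplicative over the components of $R$. Since $g$ is nonincreasing, $|\psi(R)|\le t^{|R|}$. For $U\subseteq V$, let $F(U)$ be the sum of $\psi(R)$ over those $R$ with all endpoints in $U$. Then $F(\emptyset)=1$ and $P(S)=\rho(S)F(V)$.

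We show by induction on $|U|$ that $F(U)\ge\frac12F(U\setminus v)>0$ for every $v\in U$. Separating the component that contains $v$ gives
$$F(U)=F(U\setminus v)+\sum_H\psi(H)\,F(U\setminus V(H)),$$
where $H\subseteq E\setminus S$ ranges over nonempty connected edge sets inside $U$ that touch $v$.

If $|H|=k$, then $H$ has at most $k$ vertices besides $v$. By induction, $0<F(U\setminus V(H))\le2^kF(U\setminus v)$. A depth-first traversal from $v$ encodes $H$ by $k$ forward and $k$ backward moves, so there are at most $(4\Delta)^k$ such sets. The sum over $H$ thus has absolute value at most
$$F(U\setminus v)\sum_{k\ge1}(8\Delta t)^k\le\tfrac12F(U\setminus v).\qquad∎$$

**Proof of Theorem 1.** Use the rates (3). They lie in $[q,11/12]$, because $p\le2/3$. Let $A$ be a uniform sign and let $z=p+d$. Then $X_e-z$ equals $\xi_e/4-d$ in positive blocks and $-2d$ in negative blocks. When no cluster is larger than $\Delta$, the conditional moments are exactly $M(S)$, with
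$$M_{-1}(S)=(-2d)^{|S|},\qquad M_{+1}(S)=\sum_{R\subseteq S}(-d)^{|S\setminus R|}(3d)^{|R|}\prod_vg(\deg_Rv).$$

Property (Q1) is immediate, and (Q2) holds with $\theta=4d\le1$. For (Q3), note that $g(1)=1$ and $(3d)^kg(k)=2d^k-(-d)^k$. A star with $s\ge1$ entries therefore has
$$M_{+1}(S)=\sum_{k=0}^s\binom sk(-d)^{s-k}\big(2d^k-(-d)^k\big)=-(-2d)^s=-M_{-1}(S). \tag{9}$$

A binomial variable is at least $y$ with probability at most $2^{-y}$, whenever $y$ is at least six times its mean. Cluster sizes are binomial with mean at most $K$, and $\Delta\ge(K+D\log n)/(288c)$. For small $c$, the left side of (4) is thus at most $4n2^{-\Delta}\le n^{-6D}$. Lemma 8 applies with $\theta^2/q=16I$. ∎

**Proof of Proposition 6.** Use (3) with the given partitions. The blocks are independent, and each is a star. Identity (9) holds for every $s\geq1$. So $\mathbb E(\Lambda-z)^S=\mathbb E(X-z)^S=0$ for every nonempty $S$, where $z=p+d$. These moments characterize the i.i.d. Bernoulli$(z)$ law. ∎

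## C. Proof of Theorem 2

If $d(K+D\log n)$ is at most the constant in Theorem 1, that theorem applies. Assume otherwise, so that $1/d\le CKD\log n$. Set
$$\ell=40D\log n,\quad u=\frac dm,\quad \Delta=12mK+2\ell,\quad \varepsilon=\frac1{16\sqrt\ell},\quad \gamma=\frac{Du^2}{\varepsilon^2}.$$
Then $u\le I/d\le CIK\ell$ and $u^2\Delta\le12IK+2u^2\ell$. For small $c$, the hypothesis of the theorem gives
$$uD\le\tfrac1{100},\qquad1024\,\ell^2D^2u^2\Delta\le1. \tag{10}$$
In particular, $\gamma\Delta\le1$.

**Block strengths.** Let $\mathrm{He}_s$ be the monic Hermite polynomials. Let $A$ follow the Gauss–Hermite quadrature law on the zeros of $\mathrm{He}_{2D}$. This law is symmetric and matches the standard normal moments through order $4D-1$. Hence $\mathbb E\,\mathrm{He}_s(A)=0$ for $1\le s\le D$. Moreover,
$$D^{-1/2}\le|A|\le3\sqrt D.$$
For the upper bound, the zeros are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{2D-1}$. For the lower bound, the identity $\mathrm{He}_{2D}''(0)=-2D\,\mathrm{He}_{2D}(0)$ shows that the inverse squares of the positive zeros sum to $D$. Write $A_e$ for the variable of the block containing entry $e$.

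**The coupling.** For each entry, independently draw a mark $\zeta_e\sim\mathrm{Bernoulli}(m)$, a standard normal $G_e$, and a uniform $U_e\in[0,1]$. Let $\Gamma$ be the adjacency matrix of the graph on entries that joins two marked entries if they lie in the same block and share a row or column.

Let $\mathcal E_1$ be the event that this graph has maximum degree at most $\Delta$. On $\mathcal E_1$ we have $\|\gamma\Gamma\|\le1$, and we define $Z=(\mathrm{Id}-\gamma\Gamma)^{1/2}G$ and
$$\tilde X_e=\tfrac78m+\zeta_e\big(\tfrac18+u\sqrt D\,A_e+\varepsilon Z_e\big).$$
On the whole space, define
$$X^0_e=\tfrac78m+\zeta_e\big(\tfrac18+\tfrac u2Y^*_e+\varepsilon G_e\mathbf 1\{|G_e|\le\sqrt\ell\}\big).$$

Let $\mathcal E\subseteq\mathcal E_1$ be the event that, in addition, $|G_e|\le\sqrt\ell$ and $\varepsilon|Z_e-G_e|\le u/2$ for all $e$. Set $X=\tilde X$ on $\mathcal E$ and $X=X^0$ otherwise. Finally, put
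$$\Lambda_e=\mathbf 1\{U_e\le X_e\},\qquad\Lambda^0_e=\mathbf 1\{U_e\le X^0_e\}.$$

By (10), both $X_e$ and $X^0_e$ lie in $[\frac78m,\frac78m+\frac14]\subseteq[q/2,11/12]$. Given $(\sigma,\tau,\mathbf A)$, the labels $\Lambda^0_e$ are independent with means $m+Y^*_ed/2$. So $\Lambda^0$ is the uniform instance. On $\mathcal E$,
$$Y^*_e(X_e-X^0_e)\ge\zeta_e\big(u\sqrt D\,|A_e|-u/2-u/2\big)\ge0.$$
Hence $\Lambda$ is a monotone instance.

**The exceptional event.** Condition on $\mathbf A$. The number of marks in a given column and row cluster is binomial with mean $mK$. For a given row and column cluster, the mean is $mL\le mK$. The binomial bound from Section B gives $\Pr(\mathcal E_1^c)\le2n^22^{-\ell}$.

Now condition also on $(\sigma,\tau,\zeta)$ in $\mathcal E_1$. Since $|\sqrt{1-y}-1|\le|y|$ on $[-1,1]$, the centered normal variable $\varepsilon(Z_e-G_e)$ has variance at most
$$\varepsilon^2\gamma^2(\Gamma^2)_{ee}\le256\,\ell D^2u^4\Delta\le u^2/(4\ell).$$
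Gaussian tail bounds and a union bound give
$$\Pr(\mathcal E^c\mid\mathbf A)\le6n^2\exp(-\ell/2)=6n^{2-20D}. \tag{11}$$

**Moments.** A *pairing* $J$ of $S$ is a possibly empty collection of disjoint pairs of entries of $S$, each pair sharing a row or column. Define
$$M_y(S)=(d\sqrt D)^{|S|}\sum_J(-1)^{|J|}\,y^{|S|-2|J|}.$$
Property (Q1) is immediate.

A set of size $s$ has at most $\binom s{2k}s^k$ pairings with $k$ pairs. So for $y_1,y_2\ge0$,
$$\sum_Jy_1^{2|J|}y_2^{s-2|J|}\le(y_1\sqrt s+y_2)^s. \tag{12}$$
This gives (Q2) with $\theta=4dD\le1$.

In a star every pair is allowed, and the matching formula for Hermite polynomials gives $M_y(S)=(d\sqrt D)^s\,\mathrm{He}_s(y)$. This proves (Q3).

It remains to check (4) with $z=m$. For $|S|\le D$, let
$$\Phi_S=\sum_J(-Du^2)^{|J|}\prod_{e\text{ paired}}\zeta_e\prod_{e\text{ unpaired}}\Big(\frac{\zeta_e-m}8+\zeta_eu\sqrt D\,A_e\Big),$$
where $J$ ranges over the pairings of $S$ in which each pair lies within one block. Averaging over $\zeta$ gives $\mathbb E_\zeta\Phi_S=M(S)$. By (10) and (12), $|\Phi_S|\le(\frac18+4uD)^{|S|}\le1$.

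On $\mathcal E_1$, Wick's formula gives $\mathbb E_G(\tilde X-m)^S=\Phi_S$. On the same event each $Z_e$ is standard normal, so
$$\|\tilde X_e-m\|_{L^{2D}(G)}\le\tfrac18+3uD+\varepsilon\sqrt{2D}\le1.$$
By Hölder's inequality, $(\tilde X-m)^S$ has second moment at most $1$ there. Also $|(X-m)^S|\le1$ always.

The discrepancy in (4) arises only on $\mathcal E_1^c$ and on $\mathcal E_1\setminus\mathcal E$. On the first event we use the two bounds by $1$, and on the second we use Cauchy–Schwarz for the term with $\tilde X$. By (11), the left side of (4) is at most
$$2\Pr(\mathcal E^c\mid\mathbf A)+\Pr(\mathcal E^c\mid\mathbf A)^{1/2}\le3\sqrt6\,n^{1-10D}\le n^{-6D}.$$
Lemma 8 applies with $\theta^2/q=16D^2I$. ∎

## D. The Upper Bounds

Let $W^0=\Lambda^0-m$. Given $(\sigma,\tau,B)$, we have $W^0=\frac d2Y^*+N$, where the entries of $N$ are independent, centered, bounded by $1$ in absolute value, and of variance at most $2q$.

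**Proof of Proposition 3.** For such a matrix, Bandeira & van Handel (2016) give
$$\Pr\big(\|N\|\ge C\sqrt{qn}+y\big)\le2n\exp(-cy^2).$$
Since $qn\ge IKr_1\ge\log n$, we have $\|N\|\le\lambda$ with probability $1-O(1/n)$. Write $\|\cdot\|_1$ for the entrywise norm. Optimality of $\hat Y$ and (2) give
$$\lambda(\|Y^*\|_*-\|\hat Y\|_*)\ge\langle W^0,Y^*-\hat Y\rangle\ge\tfrac d2\|Y^*-\hat Y\|_1-\lambda(\|Y^*\|_*+\|\hat Y\|_*).$$
Since $\|Y^*\|_*\le\sqrt{r_1n_1n_2}$, it follows that
$$\|Y^*-\hat Y\|_1\le\frac{4\lambda}{d}\sqrt{r_1n_1n_2}=\frac{4Cn_1n_2}{\sqrt{IK}}.\qquad∎$$

**Proof of Proposition 4.** Note that $r_2\ge r_1$. By the Chernoff and Hoeffding bounds, the following hold with probability $1-O(1/n)$.

- Row and column clusters have sizes in $[K/2,2K]$ and $[L/2,2L]$, respectively.
- Rows of $Y^*$ from different clusters differ in at least $n_2/4$ places.
- Columns of $Y^*$ from different clusters differ in at least $n_1/4$ places.

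Fix such a triple $(\sigma,\tau,B)$.

*(a)* Let a feasible $Y$ differ from $Y^*$ in $h\ge1$ entries. By Bernstein's inequality,
$$\Pr\big(\langle W^0,Y^*-Y\rangle\le0\big)\le\exp(-Ih/18).$$

We now count such matrices $Y$. Call a row *bad* if $Y$ and $Y^*$ differ in at least $n_2/8$ of its entries. There are at most $8h/n_2$ bad rows, so at most $k=16h/(n_2K)$ clusters consist entirely of bad rows. Good rows from different clusters are different in $Y$. Since $Y$ has at most $r_1$ distinct rows, at most $k$ clusters contain two good rows that differ in $Y$.

For each cluster whose good rows exist and agree in $Y$, give their common pattern the name of that cluster. Give the other patterns distinct unused names. The resulting assignment $\sigma'$ differs from $\sigma$ in at most $8h/n_2+2Kk=40h/n_2$ rows. In the same way, we obtain $\tau'$ differing from $\tau$ in at most $40h/n_1$ columns.

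Choose a sign matrix $B'$ with $Y_{ij}=B'_{\sigma'_i\tau'_j}$. The matrix $(B'_{\sigma_i\tau_j})$ differs from $Y$ in at most $80h$ entries, and so from $Y^*$ in at most $81h$. Hence $B'$ differs from $B$ in at most $324h/(KL)$ places.

So $(\sigma',\tau',B')$ differs from $(\sigma,\tau,B)$ in at most $h'=324h\big(\frac1{n_1}+\frac1{KL}\big)$ coordinates, and necessarily $h'\ge1$. There are at most $n^{4h'}$ such triples. For large $C$, the hypothesis gives $Ih/18\ge8h'\log n$. A union bound over $h\le n^2$ and over $Y$ gives failure probability at most $n^{-2}$. Inequality (2) transfers the conclusion from $W^0$ to $W$.

*(b)* For $i\ne i'$, let $T_{ii'}=\frac4{d^2n_2}\sum_jW_{ij}W_{i'j}$. Its conditional mean is $\frac1{n_2}\sum_jY^*_{ij}Y^*_{i'j}$, which equals $1$ within a cluster and is at most $1/2$ across clusters. The products $W_{ij}W_{i'j}$ are independent and bounded by $1$, and have second moment at most $9q^2$. For $0<y\le1$, Bernstein's inequality gives
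$$\Pr\big(|T_{ii'}-\mathbb ET_{ii'}|\ge y\big)\le2\exp(-cy^2I^2n_2). \tag{13}$$
Thresholding at $3/4$ therefore finds the row clusters. The same argument, with $n_1$ in place of $n_2$, finds the column clusters. Now give each block the sign of its total weight. The result is feasible in (a), and its value is at least that of $Y^*$. So it equals $Y^*$. ∎

**Proof of Corollary 5.** All claims except the last follow by substitution in Theorems 1 and 2 and Propositions 3 and 4.

For the last claim, let $x=\mathbf 1\{\sigma_i=\sigma_{i'}\}$. Each of $L$, $r_2$ and $I^2n$ grows polynomially. By (13) and the Chernoff and Hoeffding bounds, there is a constant $\delta'>0$ such that $|T_{ii'}-x|\le n^{-\delta'}$, except with probability at most $\exp(-n^{\delta'})$. Also $|T_{ii'}|\le4/d^2\le4n^2$ always.

Fix an integer $k\ge1/\delta'$. The polynomial $T_{ii'}^k$ has degree $2k$, and its risk is at most
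$$O(n^{-2\delta'}/r_1)+n^{-2k\delta'}+O(n^{4k})\exp(-n^{\delta'})=o(1/r_1).\qquad∎$$
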